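# A Short Proof of Milchtaich's Theorem on Free Information

Claude

*Autonomous unpublished manuscript*

**Abstract** In the freemium model of Milchtaich (2026), an information seller may send a free signal about a finite-valued state before selling a second one. The buyer's utility is a bounded function of the posterior. The main theorem about this model gives a necessary condition and a sufficient condition for the free signal to be profitable at some prior. Its hardest part says that, with two states, the necessary condition is also sufficient: it is enough that the utility function be neither concave nor convex in the open interval.

This note proves the whole theorem and reduces that part to a single inequality. The argument for it involves no boundary limits, continuity or existence of maximizers. Milchtaich's extension to utilities that depend only on an expectation follows. With two states, the same inequality also gives a lower bound on the seller's largest gain whenever the concave envelope of the utility function is not affine in the open interval.

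# 1 Introduction

A seller of information can sometimes earn more by first giving some of it away. Milchtaich (2026, Theorem 1) identifies, for two states of the world, exactly which buyers leave room for this. Free information pays at some prior unless the buyer's utility is a concave function of the posterior or is convex away from the two degenerate posteriors. That these two cases rule out a gain is easy to show. The work lies in showing that no other case does.

The proof given here rests on one observation. In any interval of beliefs where the concave envelope of the utility function bends, there are beliefs at which the seller has nothing, or almost nothing, to sell. At such a belief, the seller gains by moving the buyer with some probability to a belief at which information is valuable.

**Example 1** Take the prosecutor of Kamenica and Gentzkow (2011), whom Milchtaich (2026) recasts as a buyer of information. His utility is 1 if the probability of guilt $\mu$ is at least $1/2$, and 0 otherwise. The concave envelope is $\min\{2\mu,1\}$. It bends at $\mu=1/2$, where the prosecutor would pay nothing for information. At $\mu=1/4$ he would pay $1/2$. A free signal that moves the prior $1/2$ to $1/4$ or $3/4$, with equal probabilities, therefore raises the seller's expected revenue from 0 to $1/4$.

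Section 2 sets out the model. Section 3 compares the argument with the original one and says which ingredients are borrowed. The theorem is stated and proved in Section 4. The proof uses nothing beyond Section 2, except that the assertion about discontinuous utilities uses the interior continuity of concave functions. Section 4.1 derives the extension to utilities that depend on an expectation, and Section 4.2 bounds the gain.

# 2 Model

There is a finite set $\Omega$ of states. A *belief* is an element of the simplex $\Delta(\Omega)$, and any belief may be the common prior. The set of degenerate beliefs, which are the extreme points of the simplex, is denoted $E$. "Interior" always means relative interior.

The *information buyer* (IB) has a bounded utility function $u:\Delta(\Omega)\to\mathbb R$, about which nothing else is assumed. The *information seller* (IS) sends signals at no cost. Choosing a signal at belief $\mu$ amounts to choosing a *split* $\mu=\sum_s\lambda(s)\mu_s$, a finite convex combination in which $\lambda(s)>0$ is the probability of the posterior $\mu_s$ (Aumann and Maschler 1995). The supremum of the expected utilities that signals can give the IB is

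$$\operatorname{cav}u\,(\mu)=\sup\sum_s\lambda(s)u(\mu_s),$$

taken over all splits of $\mu$. This function is the *concave envelope* of $u$. It is concave, because a mixture of splits is a split, and it equals $u$ if and only if $u$ is concave. The IS charges the IB's entire expected utility gain, so the revenue from a sale at belief $\mu$ is $v(\mu)$, where

$$v=\operatorname{cav}u-u.$$

Three facts can be read off the definition.

1. $u\le\operatorname{cav}u\le\sup u$. Hence $v\ge0$ and $\sup\operatorname{cav}u=\sup u$.
2. $v=0$ in $E$, since a degenerate belief has only trivial splits.
3. Adding an affine function to $u$ adds the same function to $\operatorname{cav}u$ and leaves $v$ unchanged.

A free signal splits the prior $\mu_0$ before the sale. The IS *gains* from it if $\sum_s\lambda(s)v(\mu_s)>v(\mu_0)$, which is a violation of Jensen's inequality for $v$. Thus, *there is no prior at which the IS can gain from free information if and only if $v$ is concave.*

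# 3 Related literature

The model, its reduction to the concavity of $v$, and Theorems 1 and 2 below are due to Milchtaich (2026). That paper credits Lee (2026) with independently studying a very similar model and finding that concave and convex utilities allow no gain. For the two-state converse, I know of no earlier proof other than Milchtaich's.

That proof takes the limits of $\operatorname{cav}u$ at the two degenerate beliefs and compares $\operatorname{cav}u$ with the affine function through these limits. If the two agree in the interior, $u$ is convex there. If they do not, the excess of $u$ over the affine function is shown to attain its supremum, by combining the interior continuity of $u$ with its behavior at and near the endpoints. The maximizer is an interior zero of $v$, and this forces $v=0$.

The proof below uses a chord of $\operatorname{cav}u$ between two *interior* points. Between these points, a nonzero concave $v$ is bounded away from zero. Beyond them, $\operatorname{cav}u$ lies below the extended chord. Comparing suprema then finishes the argument, so the endpoint analysis, the continuity of $u$, the attainment argument and the division into cases are all unnecessary. Two ingredients are shared with the original: the equality of suprema in fact 1 and the concavity estimate in (1) below. The other parts of Theorem 1, and the passage to Theorem 2, follow Milchtaich's ideas in condensed form.

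The chord argument is a version of the familiar principle that an envelope is flat where it does not touch the function. For continuous functions, see, for example, Li and Nochetto (2019, Lemma 3.1). The principle is not invoked here, and for functions that are merely bounded it is false as stated.[1]

[1] Let $u(\mu)=\mu^2$ for $0\le\mu<1/2$ and $u(\mu)=0$ for $1/2\le\mu\le1$. Then $\operatorname{cav}u\,(\mu)=\min\{\mu,1-\mu\}/2$, which exceeds $u$ throughout $(0,1)$ but has a kink. This is why the proof uses a uniform lower bound on $v$.

# 4 When does free information pay?

**Theorem 1** (Milchtaich 2026) Let $\Omega$ be finite and $u$ bounded, and consider the conditions

I. $u$ is concave,

II. $u$ is convex in $\Delta(\Omega)\setminus E$.

Then:

(i) If I or II holds, there is no prior at which the IS can gain from free information.

(ii) If $|\Omega|=2$ and neither I nor II holds, there is such a prior.

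(iii) For any $\Omega$, there is such a prior if $u$ is discontinuous at some interior point of $\Delta(\Omega)$.

*Proof.* The main part comes first.

(ii) Identify $\Delta(\Omega)$ with $[0,1]$. Suppose that $v$ is concave and $u$ is not, so that $v(\mu^*)>0$ for some $\mu^*$. It suffices to show that $u$ is convex in $J=[\epsilon,1-\epsilon]$ for every $0<\epsilon<1/2$, as this gives II.

Every $\mu\in J$ equals $\epsilon\mu^*+(1-\epsilon)\mu'$ for some $\mu'\in[0,1]$. Since $v$ is concave and nonnegative,

$$v\ge\delta\ \text{ in }J,\qquad\text{where }\delta:=\epsilon v(\mu^*)>0.\tag{1}$$

Adding an affine function to $u$ affects neither $v$ nor the convexity of $u$, so assume that $\operatorname{cav}u$ is zero at both ends of $J$. Being concave, it is then nonnegative in $J$ and nonpositive outside $J$. Let $m=\sup u=\sup\operatorname{cav}u$. Outside $J$ we have $u\le\operatorname{cav}u\le0$, and in $J$ we have $u=\operatorname{cav}u-v\le m-\delta$. Therefore

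$$m\le\max\{0,\,m-\delta\},\tag{2}$$

which forces $m\le0$. Thus $\operatorname{cav}u=0$ in $J$, and $u=-v$ is convex there.

(i) Under I, $v=0$. Under II, $v$ is concave in $\Delta(\Omega)\setminus E$, and it remains to prove that

$$v(\mu)\ge\lambda v(\mu')+(1-\lambda)v(\mu'')\tag{3}$$

for all distinct beliefs $\mu',\mu''$ and all $\mu=\lambda\mu'+(1-\lambda)\mu''$ with $0<\lambda<1$. The open segment between $\mu'$ and $\mu''$ avoids $E$. Move each endpoint that lies in $E$ a fraction $0<\eta<1$ of the way toward $\mu$. This cannot lower the value of $v$ at that endpoint, which was zero. Both endpoints are now outside $E$, so (3) holds with $\lambda$ replaced by the weight $\lambda_\eta$ that expresses $\mu$ in terms of the new endpoints. As $\eta\to0$, $\lambda_\eta\to\lambda$, and (3) follows.

(iii) A real-valued concave function on a convex subset of a Euclidean space is continuous in the relative interior of that set (Rockafellar 1970, Theorem 10.1). So, if $v$ is concave, then $u=\operatorname{cav}u-v$ is continuous in the interior of $\Delta(\Omega)$. ■

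## 4.1 Utility determined by an expectation

The two-state characterization carries over to any finite number of states if the IB cares only about the expectation of one real-valued function of the state.

**Theorem 2** (Milchtaich 2026) Let $u=g\circ\varphi$, with $\varphi:\Delta(\Omega)\to\mathbb R$ linear and $g:\operatorname{im}\varphi\to\mathbb R$ bounded. Then each of the following statements implies the other two.

*a.* The IS cannot gain from free information at any prior.

*b.* Either $g$ is concave or it is convex in the interior of $\operatorname{im}\varphi$.

*c.* Either $u$ is concave or it is convex in the interior of $\Delta(\Omega)$.

*Proof.* If $\varphi$ is constant, all three statements hold. Otherwise, normalize so that $\operatorname{im}\varphi=[0,1]$.

(*a* ⟹ *b*) Some edge of the simplex joins a vertex where $\varphi=0$ to a vertex where $\varphi=1$. When this edge is parametrized by $\varphi$, the restriction of $u$ to it is $g$. Splits of its points stay on it, so the restriction of $v$ is $\operatorname{cav}g-g$. This function is therefore concave, and Theorem 1(ii), applied to $g$, gives *b*.

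(*b* ⟹ *a*) If $g$ is concave, so is $u$, and $v=0$. Suppose that $g$ is convex in $(0,1)$, and let $Z=\varphi^{-1}(\{0,1\})$. In the convex set $\Delta(\Omega)\setminus Z$, $u$ is convex and so $v$ is concave. In $Z$ we have $v=0$, because splitting a point of $Z$ cannot change the value of $\varphi$. Thus (3) is trivial if both endpoints are in $Z$. Otherwise the open segment between them avoids $Z$, and the proof of Theorem 1(i) applies with $Z$ in place of $E$.

(*b* ⟺ *c*) Since $\varphi$ is linear, $g\circ\varphi$ is concave in a convex set $C$ if and only if $g$ is concave in $\varphi(C)$, and likewise for convexity. The image of $\Delta(\Omega)$ is $[0,1]$, and the image of its interior is $(0,1)$. ■

## 4.2 How large is the gain?

In the proof of Theorem 1(ii), the flatness of $\operatorname{cav}u$ in $J$ was deduced from a positive lower bound on $v$ there and nothing else. The same step therefore gives a quantitative statement. Let

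$$R=\sup v,\qquad G=\sup(\operatorname{cav}v-v).$$

These are the suprema, over all priors, of the revenue without free information and of the gain from free information.

**Proposition 1** Let $|\Omega|=2$, let $u$ be bounded, and let $0<\epsilon<1/2$. If $\operatorname{cav}u$ is not affine in $J=[\epsilon,1-\epsilon]$, then $G\ge\epsilon R$.

*Proof.* The split used for (1) shows that $\operatorname{cav}v\ge\epsilon v(\mu^*)$ in $J$, for every $\mu^*\in[0,1]$. Hence $v\ge\epsilon R-G$ in $J$. If $\delta:=\epsilon R-G$ were positive, the argument leading to (2) would show that $\operatorname{cav}u$ is affine in $J$. ■

# References

Aumann, R. J., and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Kamenica, E., and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Lee (2026). Cited as described in Section 3 of Milchtaich (2026); not consulted directly.

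Li, W., and Nochetto, R. H. (2019). Two-scale methods for convex envelopes. arXiv:1812.11519.

Milchtaich, I. (2026). Freemium model for information provision. arXiv:2609.01468, version of November 2026.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
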